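# Identifying Racial Disparities When Race is Not Observed: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Many data sets that could reveal racial disparities record names and addresses but not race. McCartan, Fisher, Goldin, Ho and Imai show that, under an exclusion restriction on surnames, outcome rates by race are identified exactly when two matrices have rank equal to the number of racial groups. Their proof appeals to the solvability criterion for linear systems, and does not check that a solution comes from a probability distribution. We give a complete proof that uses only conditional expectation, linear independence, and a coin toss. We also determine the individual distributions at which identification survives a failure of the rank condition. Finally, we replace the longest proof in their paper, which characterizes when the weighting and least-squares estimators agree, with one identity and a sum of squares.

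***Keywords*** race imputation • BISG • identification • rank condition • proxy variable

## 1 Introduction

Measuring racial disparities is a routine task in lending, health care, voting, and tax administration. When individual race is missing, analysts commonly turn to Bayesian Improved Surname Geocoding (BISG), which assigns race probabilities from surname and residence (Elliott et al., 2008). Unfortunately, weighting outcomes by these probabilities is generally biased (Chen et al., 2019), and without further assumptions disparities are only partially identified (Kallus et al., 2022).

McCartan et al. (2025), hereafter MFGHI, restore point identification by treating surname as an instrument for race. Their main theorem (Theorem 3.1) gives a necessary and sufficient rank condition. A companion result (Theorem 3.3) determines when the resulting least-squares estimator equals the weighting estimator. Our numbering and comparisons refer to the April 2024 arXiv version of their paper.

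The ideas behind such rank conditions are well established. Kuroki and Pearl (2014) and Miao et al. (2018) invert a matrix of conditional probabilities to adjust for an unobserved variable. Identification is tied to linear independence for finite mixtures by Yakowitz and Spragins (1968), and to completeness for instrumental variables by Newey and Powell (2003). Closest to our treatment of necessity, Koch and Imai (2026) redistribute probability along a linear dependence in a potential outcomes model. Kurbucz (2026) constructs observationally equivalent models for a binary latent group, and notes that degenerate outcomes are an exception. Perturbing along a null vector is thus a standard device, and we claim only its use here.

In Section 2, we review the existing argument. In Section 3, we make three contributions:

- We prove both directions of the identification theorem, without the solvability criterion and without positivity conditions on the outcome (Section 3.1).
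- We give the exact condition for identification at a single distribution (Section 3.2).
- We prove the estimator comparison without projections, ordering, or induction (Section 3.3).

The gains differ in size. The original proof of the identification theorem is already a few lines long, and ours begins with the same identity. It uses less theory and fills a gap, but it is not appreciably shorter. For the estimator comparison, about a page becomes a few lines. Section 4 concludes.

## 2 Limits of the Standard Argument

In this section, we fix notation and isolate the two steps of the existing proof that we replace.

### 2.1 Setup and Definition of Identification

An individual has an outcome $Y\in\mathcal Y$, race $R\in\mathcal R$, location $G$, covariates $X$, and surname $S\in\mathcal S$. Each variable takes finitely many values, and $|\mathcal Y|\ge2$. The analyst observes the distribution of $(Y,G,X,S)$ and knows that of $(R,G,X,S)$. The exclusion restriction of MFGHI is the following.

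**Assumption CI-YS** (Exclusion of surname). $\;Y\perp\!\!\!\perp S\mid R,G,X.$

Fix an outcome level $y$ and a *cell* $C=\{G=g,X=x\}$ of positive probability. Define a matrix $\mathbf P$ and vectors $\mathbf b$ and $\boldsymbol\theta$ by

$$
p_{sr}=\mathbb P(R=r\mid S=s,C),\qquad b_s=\mathbb P(Y=y\mid S=s,C),\qquad \theta_r=\mathbb P(Y=y\mid R=r,C).
$$

So that these quantities are defined, $\mathcal R$ and $\mathcal S$ are taken to list the races and surnames that have positive probability in the cell.

Call a law of $(Y,R,G,X,S)$ *admissible* if it satisfies Assumption CI-YS and has the known $(R,G,X,S)$ margin. Two admissible laws are *equivalent* if they give the same distribution of $(Y,G,X,S)$. As usual, $\boldsymbol\theta$ is *identified* if any two equivalent laws have the same $\boldsymbol\theta$ (see, e.g., Koch and Imai, 2026, Definition 1). It is *identified at* a given law if all laws equivalent to that one have the same $\boldsymbol\theta$.

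### 2.2 Identification Based on Solving a Linear System

MFGHI argue in three steps. They derive the equation $\mathbf b=\mathbf P\boldsymbol\theta$. They then equate identification with unique solvability of this equation. Finally, they apply the Rouché–Capelli criterion, which decides unique solvability over the reals from the ranks of $\mathbf P$ and $(\mathbf P\;\,\mathbf b)$.

The third step does more than is needed, because the true $\boldsymbol\theta$ is always a solution. The second step needs justification, because another real solution may not consist of probabilities. For example, take one surname and two equally common races, so that $\mathbf P=(\tfrac12\;\;\tfrac12)$, and suppose $\mathbf b=0$. The equation has a whole line of solutions, yet the data force $\boldsymbol\theta=\mathbf 0$. To prove necessity, one must show that two equivalent *laws* disagree.

## 3 The Proposed Proofs

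In this section, we state each result and explain why it holds. Full proofs are in Appendix A, and none relies on a result from the literature.

### 3.1 Identification by a Coin Toss

**Theorem 3.1** (Nonparametric identification; MFGHI, Theorem 3.1). *Let Assumption CI-YS hold and let the distribution of $(R,G,X,S)$ be known. Then $\boldsymbol\theta$ is identified if and only if*

$$
\operatorname{rank}\mathbf P=\operatorname{rank}(\mathbf P\;\,\mathbf b)=|\mathcal R|.
$$

The vector $\mathbf b$ is a combination of the columns of $\mathbf P$ with coefficients $\boldsymbol\theta$. Hence the augmented matrix adds no condition, and independent columns determine the coefficients.

If instead $\mathbf P\mathbf v=\mathbf 0$ for a small nonzero $\mathbf v$, let each person of race $r$ decide the outcome by tossing a coin with bias $\frac12+v_r$. Within every surname, this coin looks fair. So does the coin with bias $\frac12-v_r$, which reverses every racial disparity in the cell.

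MFGHI also consider a weaker restriction, $Y\perp\!\!\!\perp S\mid f(S),R,G,X$, for a known summary $f$ of the surname. This case is Theorem 3.1 with $(X,f(S))$ in place of $X$. The matrix $\mathbf P$ then keeps only the surnames with the given value of $f$, and their statement should be read with this restriction.

### 3.2 Identification at a Single Distribution

Because Theorem 3.1 mentions $\mathbf b$, one might read it as a claim about each law separately. Sufficiency holds in that sense too, but the example in Section 2.2 shows that necessity can fail. This reflects a known fact: nonnegativity can single out one solution of an underdetermined system (Wang et al., 2011). The next result gives the exact criterion.

Fix an admissible law. For each $z\in\mathcal Y$, write $\theta^z_r=\mathbb P(Y=z\mid R=r,C)$, so that $\boldsymbol\theta=\boldsymbol\theta^y$. Let $T_z$ be the set of races $r$ for which $\theta^z_r>0$ under at least one equivalent law, and define the subspace

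$$
N_z=\{\mathbf v\in\mathbb R^{\mathcal R}:\ \mathbf P\mathbf v=\mathbf 0,\ \ v_r=0\text{ for all }r\notin T_z\}.
$$

**Proposition 3.2** (Identification at a given law). *The vector $\boldsymbol\theta$ is identified at the given law if and only if*

$$
N_y\cap\sum_{z\ne y}N_z=\{\mathbf 0\}.
$$

*In particular, if $\boldsymbol\theta^y$ and some other $\boldsymbol\theta^{y'}$ have only positive entries, then $\boldsymbol\theta$ is identified at that law if and only if the rank condition of Theorem 3.1 holds.*

Thus the law-by-law reading of Theorem 3.1 can fail only where some race has probability zero of some outcome.

### 3.3 Equality of the Weighting and OLS Estimators

Now consider the sampled individuals $i=1,\dots,n$ in the cell, and put $u_i=\mathbf 1\{Y_i=y\}$. Let $\hat{\mathbf P}$ be the $n\times|\mathcal R|$ matrix of their BISG probabilities, whose rows are nonnegative and sum to one. Assume that it has full column rank, as the definition of the ordinary least-squares (OLS) estimator requires. The weighting estimator $\mathbf w$ and the OLS estimator $\mathbf c$ are

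$$
w_j=\frac{\sum_i\hat P_{ij}u_i}{\sum_i\hat P_{ij}},\qquad
\mathbf c=\mathbf A^{-1}\hat{\mathbf P}^\top\mathbf u,\qquad\text{where }\mathbf A=\hat{\mathbf P}^\top\hat{\mathbf P}.
$$

The probabilities *perfectly discriminate* between races $j$ and $k$ if no individual has both $\hat P_{ij}>0$ and $\hat P_{ik}>0$. Equivalently, $A_{jk}=0$.

**Theorem 3.3** (Equality of the estimators; MFGHI, Theorem 3.3). *We have $\mathbf w=\mathbf c$ if and only if, for all $j,k\in\mathcal R$, either $w_j=w_k$ or the probabilities perfectly discriminate between $j$ and $k$.*

Both directions follow from the identity

$$
\big(\mathbf A(\mathbf c-\mathbf w)\big)_j=\sum_k A_{jk}(w_j-w_k). \tag{1}
$$

The right side is a graph Laplacian applied to $\mathbf w$, and we use the standard expression of its quadratic form as a sum of squares (e.g., von Luxburg, 2007). Elzayn et al. (2023) relate the two estimators when there are two groups. A similar sum of pairwise differences describes the bias from misclassified race labels in Xin et al. (2026).

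By comparison, the original proof expresses both estimators through projections, sorts the OLS coefficients, and works inductively through their distinct values. Its converse also starts from equalities among the OLS coefficients, whereas the hypothesis concerns the weighting estimates. Equation (1) uses the hypothesis as stated.

## 4 Discussion

The identification theorem of MFGHI rests on one property, the linear independence of the columns of $\mathbf P$. Practitioners can check this property before seeing any outcomes. The augmented matrix cannot have larger rank than $\mathbf P$ under the model, so a larger rank in the population would refute either Assumption CI-YS or the race probabilities.

Our arguments take both of those inputs as given. They also do not address precision, which can be poor when the columns of $\mathbf P$ are nearly dependent.

## A Proofs of Propositions

**Theorem 3.1** (Nonparametric identification).

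*Proof.* By Assumption CI-YS,

$$
b_s=\mathbb E\big[\mathbb P(Y=y\mid R,S,C)\,\big|\,S=s,C\big]=\mathbb E[\theta_R\mid S=s,C]=(\mathbf P\boldsymbol\theta)_s .
$$

So appending $\mathbf b$ to $\mathbf P$ does not change the rank. If the columns of $\mathbf P$ are independent, then $\boldsymbol\theta$ is determined by $\mathbf P$ and $\mathbf b$, which equivalent laws share.

Otherwise, choose $\mathbf v\ne\mathbf 0$ with $\mathbf P\mathbf v=\mathbf 0$ and all $|v_r|\le\frac12$, and choose $y'\ne y$. For each sign, define a law by drawing $(R,G,X,S)$ from its known distribution, then setting $Y=y$ with probability $\frac12\pm v_R$ inside the cell and $\frac12$ outside it, and $Y=y'$ otherwise. The rule ignores $S$, so both laws are admissible. Since $\mathbf P\mathbf v=\mathbf 0$, both make $Y$ uniform on $\{y,y'\}$ given $(G,X,S)$. They are therefore equivalent, but their values of $\boldsymbol\theta$ differ by $2\mathbf v\neq\mathbf 0$. ∎

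**Proposition 3.2** (Identification at a given law).

*Proof.* Call a family $(\boldsymbol\eta^z)_{z\in\mathcal Y}$ of nonnegative vectors *compatible* if $\sum_z\boldsymbol\eta^z=\mathbf 1$ and $\mathbf P\boldsymbol\eta^z=\mathbf P\boldsymbol\theta^z$ for all $z$. By the display in the previous proof, applied to each outcome level, every equivalent law yields a compatible family. Conversely, every compatible family arises from an equivalent law: set $Y=z$ with probability $\eta^z_R$ inside the cell, and leave the given law unchanged elsewhere.

The difference $(\mathbf v^z)$ of two compatible families satisfies $\mathbf v^z\in N_z$ and $\sum_z\mathbf v^z=\mathbf 0$. Hence $\mathbf v^y\in N_y\cap\sum_{z\ne y}N_z$, which proves sufficiency.

For necessity, a nonzero element of this intersection gives vectors $\mathbf v^z\in N_z$ with $\sum_z\mathbf v^z=\mathbf 0$ and $\mathbf v^y\ne\mathbf 0$. For each pair $(z,r)$ with $r\in T_z$, pick a compatible family that is positive at that pair. Their average $(\boldsymbol\eta^z)$ is compatible and positive at every such pair. Since $\mathbf v^z$ vanishes outside $T_z$, the family $(\boldsymbol\eta^z+\varepsilon\mathbf v^z)$ is also compatible for small $\varepsilon>0$. The two families differ at $y$, so $\boldsymbol\theta$ is not identified at the given law.

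Finally, if $\boldsymbol\theta^y$ and $\boldsymbol\theta^{y'}$ have only positive entries, then $N_y=N_{y'}=\ker\mathbf P$. The criterion becomes $\ker\mathbf P=\{\mathbf 0\}$, which is the rank condition. ∎

**Theorem 3.3** (Equality of the estimators).

*Proof.* The rows of $\hat{\mathbf P}$ sum to one, so $\sum_kA_{jk}=\sum_i\hat P_{ij}$. Therefore

$$
(\mathbf A\mathbf c)_j=\sum_i\hat P_{ij}u_i=w_j\sum_kA_{jk},
$$

and subtracting $(\mathbf A\mathbf w)_j$ gives Equation (1).

If every pair has $A_{jk}=0$ or $w_j=w_k$, the right side of (1) vanishes, and $\mathbf c=\mathbf w$ because $\mathbf A$ is invertible. Conversely, if $\mathbf c=\mathbf w$, multiply (1) by $w_j$, sum over $j$, and use the symmetry of $\mathbf A$:

$$
0=\sum_{j,k}A_{jk}\,w_j(w_j-w_k)=\frac12\sum_{j,k}A_{jk}(w_j-w_k)^2 .
$$

Every term of the last sum is nonnegative, so every pair has $A_{jk}=0$ or $w_j=w_k$. ∎
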